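# Dominating Random Mixing in Risk-Controlled Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline decision policy can be brought within a risk budget by switching to a fallback policy, either at random or where a fitted score is large. Targeted switching wins in experiments, but loses when the score is misleading. We ask whether a post-processor can *dominate* random mixing: have no more expected violation risk and no less expected agreement with the baseline under every distribution, and do strictly better under some. For $m$ loss cutoffs, under a mild richness condition, we show that mixing with a fixed weight can be dominated if and only if there are at least $2m+1$ i.i.d. calibration points. We then give an algorithm that is never worse than calibrated random mixing on the same data. For one cutoff, its expected risk equals that of mixing exactly, and its agreement is within $O(\sqrt{v/n})$ of the best feasible policy built from a class of VC dimension $v$. This is the minimax rate, and it requires neither a drift condition nor an exact-safe fallback. For several cutoffs, we determine the best limiting agreement compatible with dominance. It is the oracle value when the conditional risk reductions and the disagreement indicator are linearly independent. Otherwise no dominating rule gains anything at any sample size, even when a far better policy exists.

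## 1 Introduction

An organization that must make an existing decision policy safer often wishes to change as few decisions as possible. Joshi, Wang, Hassani and Dobriban (2026) formalize this as risk-controlled post-processing: maximize agreement with a baseline $\pi_0$ while keeping the probability of a large loss below $\varepsilon$. Their algorithm moves to a fallback policy when a fitted score exceeds a calibrated threshold. Their experimental benchmark is *random mixing*, which moves to the fallback on a coin toss. At matched risk, the threshold rule switches less often.

This paper asks whether that empirical advantage can be made into a guarantee. We seek a rule that is at least as good as random mixing in both risk and agreement, for every distribution and with no error term. A user of such a rule would lose nothing, on average, by consulting a score of unknown quality.

The obvious approach is to test whether the score helps and to use it only if it does. This fails because the test sometimes errs. There is also no slack with which to pay for errors. When the fallback is equally helpful at all contexts, random mixing is already optimal, so a dominating rule must match it exactly in both criteria.

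Dominance is nevertheless possible. We add to the mixing weight a statistic whose effect on risk cancels by antisymmetry and whose effect on agreement is a square. A leave-out choice of step size preserves both identities, and makes the perturbation large enough to reach the optimal policy.

**Contributions.**

- We find the exact sample size at which dominance becomes possible. It is $2m+1$ for $m$ cutoffs, hence three for a single chance constraint (Theorem 3.3). Dominance is impossible over all exchangeable laws, and for one cutoff it is impossible for threshold rules (Proposition 3.4).
- We give an algorithm that is never worse than calibrated random mixing and uses no additional data (Theorem 4.1).
- For one cutoff, we show that dominance costs nothing in rate. The algorithm has risk $\varepsilon+O(1/n)$ and minimax-optimal agreement, assuming only that the budget lies strictly between the risks of the two policies (Theorem 4.3 and Proposition 4.4).
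- For any number of cutoffs, we determine the best limiting agreement of dominating rules, and attain it with one procedure (Theorems 3.5 and 4.6).

**Organization.** Section 2 reviews earlier work. Section 3 sets up the problem and determines when dominance is possible. Section 4 presents the algorithm and its guarantees. Section 5 works through two examples, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related Work

Conformal risk control bounds the expected value of a monotone loss (Angelopoulos et al., 2024). Non-monotone losses have been treated through stability (Angelopoulos, 2026; Prinster et al., 2026) and finite grids (Aldirawi et al., 2026). For post-processing, Joshi et al. (2026) prove $O(\log n/n)$ excess risk under a drift condition, and near-optimal agreement when the fallback never incurs a violation. These results compare risk with a budget. We compare both risk and agreement with those of another rule, distribution by distribution.

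Bai and Ramdas (2026) uniformly improve conformal risk control by spending its unused budget, whereas our comparison allows no increase in risk. Theorem 3.3(c) uses the multiset argument of their Lemma 3.1.

Multi-objective safe policy improvement protects several criteria with high probability (Satija et al., 2021; Cho et al., 2025). Exact comparisons in expectation are known for a single criterion. Examples include monotone learning (Bousquet et al., 2022), which uses a choice between a classifier and its negation, and beating chance with one example per class (Bleakley and Ramdas, 2026). Our criteria compete, and the rate of exchange between them is unknown.

The closest work in technique is McCormack (2025). It identifies the smallest sample size for an unbiased multinomial test with the smallest degree of a separating polynomial, and builds tests from squares. Section 3 applies this viewpoint to several competing criteria. Rescaling a polynomial by a constant gives only a small improvement, and Section 4 supplies the further construction needed to reach the oracle. Determinants were used to obtain unbiased matrix inverses by Dereziński and Warmuth (2017).

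## 3 Problem Formulation and Admissibility

### 3.1 Problem formulation

Let $\mathcal X$ be a standard Borel space, let $\mathcal Y$ be finite, and let $Z=(X,Y)\sim P$. Fix a baseline $\pi_0$, a fallback $\hat\pi_*$, a score $\hat\Delta:\mathcal X\to[0,1]$, a loss $\ell$, and cutoffs $c_1,\dots,c_m$. All functions, suprema and selections are assumed measurable. For $z=(x,y)$, define

$$
I^0_j(z)=\mathbf 1\{\ell(\pi_0(x),y)\ge c_j\},\qquad I^s_j(z)=\mathbf 1\{\ell(\hat\pi_*(x),y)\ge c_j\},\qquad W_j=I_j^0-I_j^s .
$$

Put $p_{0,j}=\mathbb E I_j^0$, $p_{s,j}=\mathbb E I_j^s$, $D(x)=\mathbf 1\{\hat\pi_*(x)\ne\pi_0(x)\}$, and

$$V=(V_0,\dots,V_m)=(-D,W_1,\dots,W_m).$$

Note that $V=0$ wherever $D=0$. When $m=1$ we drop the cutoff index.

A *policy* $h:\mathcal X\to[0,1]$ uses the fallback with probability $h(x)$ and the baseline otherwise. Its agreement and violation risks are

$$J(h)=1+\mathbb E[h(X)V_0],\qquad R_j(h)=p_{0,j}-\mathbb E[h(X)V_j]. \tag{1}$$

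A *rule* $a(\,\cdot\,;Z_1,\dots,Z_n)$ maps calibration data to a policy. We write $\bar J(a)$ and $\bar R_j(a)$ for (1) with the expectation also taken over the calibration data. Unless stated otherwise, the calibration points and the test point $Z$ are i.i.d.

A rule $a$ *weakly dominates* $a'$ if

$$\bar J(a)\ge\bar J(a')\quad\text{and}\quad \bar R_j(a)\le\bar R_j(a')\qquad\text{for every } j\in[m]\text{ and every }P.$$

It *dominates* $a'$ if, in addition, some inequality is strict for some $P$. A rule that is not dominated is *admissible*. A *random mixing* rule is one that does not depend on $x$.

### 3.2 Improving kernels

Let $q=2m+1$. We call a function $k(x;z_1,\dots,z_q)\in[-1,1]$ an *improving kernel* if its mean $\bar k(x)=\mathbb E\,k(x;Z_1,\dots,Z_q)$ satisfies $\mathbb E[\bar k(X)V]\ge0$ coordinatewise for every $P$. By (1), adding a nonnegative multiple of such a kernel to a rule harms no criterion.

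**Proposition 3.1 (Improving kernels).**

(a) *Let $m=1$. For a policy $h$, define*

$$k_h(x;z_1,z_2,z_3)=W(z_1)\{h(x)-h(x_1)\}\cdot D(x_2)W(z_3)\{h(x_3)-h(x_2)\}$$

*and $\Gamma_h=\mathbb E[D]\,\mathbb E[Wh]-\mathbb E[Dh]\,\mathbb E[W]$. Then $\mathbb E[\bar k_h(X)V]=(\Gamma_h^2,0)$.*

(b) *For any $m$, let $f:\mathcal X\to[-1,1]^{m+1}$, $g\in[0,1]^{m+1}$ and $M=\mathbb E[Vf(X)^\top]$. There are a constant $b_m>0$ and an improving kernel $k_{f,g}$, linear in $f(x)$, such that for every $P$,*

$$\bar k_{f,g}(x)=b_m\det(M)\,f(x)^\top\operatorname{adj}(M)\,g,\qquad \mathbb E[\bar k_{f,g}(X)V]=b_m\det(M)^2g .$$

Appendix B.1 contains the proof. The quantity $\Gamma_h$ equals $\mathbb P(D=1)^2\operatorname{Cov}(W,h\mid D=1)$. Thus the three-point rule $\frac12+\frac12k_{\hat\Delta}$ has exactly the risk of mixing by a fair coin. It has strictly higher agreement whenever the score is correlated, with either sign, with the benefit of switching.

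### 3.3 The sample size needed for dominance

The impossibility results require that labels can affect the benefit of switching.

**Assumption 3.2 (Richness).** There is $\lambda\in(0,\infty)^m$ such that, for each $x$ with $D(x)=1$, the hyperplane $\{w:\lambda^\top w=1\}$ meets the interior of $\operatorname{conv}\{W(x,y):y\in\mathcal Y\}\subset\mathbb R^m$.

For $m=1$, this says that at each such $x$ switching prevents a violation for some label, but not for all labels. For general $m$, it holds if the fallback's loss is always below every cutoff and the baseline's loss can fall in each of the $m+1$ intervals that the cutoffs define.

**Theorem 3.3 (Admissibility threshold).** *Suppose Assumption 3.2 holds.*

(a) *If $n\le 2m$, every rule is admissible.*

(b) *Suppose $n\ge2m+1$ and $D=1$ on at least $m+1$ contexts. Then every rule with values in $[\alpha,1-\alpha]$, for some $\alpha>0$, is dominated by a rule with identical risks. This includes mixing with any fixed weight in $(0,1)$.*

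(c) *If dominance is required over all exchangeable laws of $(Z_1,\dots,Z_n,Z)$, every rule is admissible for every $n$.*

The next result covers the algorithm of Joshi et al. (2026), and any other way of choosing a deterministic or random threshold.

**Proposition 3.4 (Threshold rules do not dominate).** *Let $m=1$ and suppose Assumption 3.2 holds. A rule whose output is always a nondecreasing function of $\hat\Delta(x)$ does not dominate any random mixing rule.*

These results are proved in Appendices B.3 and B.4.

### 3.4 Distributions at which nothing can be gained

Call $P$ *degenerate* if the functions $D(X),\mathbb E[W_1\mid X],\dots,\mathbb E[W_m\mid X]$ are linearly dependent in $L^2(P_X)$.

**Theorem 3.5 (No gain at degenerate distributions).** *Suppose Assumption 3.2 holds and $a$ weakly dominates $a'$, for any $n$. Then $a$ and $a'$ have the same agreement and the same risks at every degenerate $P$.*

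Appendix B.5 contains the proof. The conclusion is immediate when $\lambda^\top\mathbb E[V\mid X]=0$ for a vector $\lambda$ with positive entries, because a gain in one criterion then forces a loss in another. The theorem extends it to relations with arbitrary signs, where large gains may be available to an oracle. The reason is that a rule's performance is a polynomial in $P$, and polynomial identities do not respect sign restrictions.

## 4 A Dominating Post-Processing Algorithm

We now let the mixing weight depend on the data. Given budgets $\varepsilon_j$, define

$$\xi_j=p_{0,j}-\varepsilon_j,\qquad \kappa_j=\varepsilon_j-p_{s,j},\qquad \gamma=\min_j\min\{\xi_j,\kappa_j\}\le\tfrac12 .$$

When $\gamma>0$, the smallest weight that meets all budgets is $\rho=\max_j\xi_j/(\xi_j+\kappa_j)\in(0,1)$. For $S\subseteq[n]$, let $\xi_j(S),\kappa_j(S),\gamma(S),\rho(S)$ be the empirical versions computed from $(Z_i)_{i\in S}$.

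*Calibrated mixing* uses the weight $\hat\rho=\rho([n])$ when $\gamma([n])>0$, and any convention in $[0,1]$ otherwise. For $m=1$ this is the benchmark of Joshi et al. (2026).

Algorithm 1 starts at $\hat\rho$ and moves along an improving kernel almost as far as the range $[0,1]$ allows.

> **Algorithm 1: Post-processing with a leave-out step size**
>
> 1. Set $t=3q/\sqrt n$. If $t\ge1/2$, return $\hat a=\hat\rho$.
> 2. Choose an improving kernel $k$ using only the first $\lfloor n/2\rfloor$ observations, called the *pilot*. Let $T$ be the set of remaining indices.
> 3. For a set $S$, let $k_S(x)$ be the average of $k(x;Z_I)$ over ordered $q$-tuples $I$ of distinct indices in $S\cap T$. Put $A^\pm(S)=\sup_x(\pm k_S(x))_+$.
> 4. If $\gamma(S)\le0$, set $\chi(S)=0$. Otherwise set $\chi(S)=\omega(S)\eta(S)$, where
> $$\eta(S)=\min\Big\{\frac{1-\rho(S)}{A^+(S)+t},\ \frac{\rho(S)}{A^-(S)+t}\Big\},\qquad \omega(S)=\min\Big\{1,\Big(\frac{\gamma(S)}t-1\Big)_+\Big\}.$$
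> 5. Averaging over ordered $q$-tuples $I$ of distinct indices in $T$, return
> $$\hat a(x)=\hat\rho+\operatorname*{avg}_I\ k(x;Z_I)\,\chi([n]\setminus I).$$

### 4.1 Dominance guarantee

Each step size in line 5 omits the observations that it multiplies, which keeps the identities of Proposition 3.1 exact. The difficulty is that different terms then have different step sizes, and clipping their average to $[0,1]$ would destroy the identities. The offset $t\asymp n^{-1/2}$ is large enough that clipping is never needed.

**Theorem 4.1 (Dominance over calibrated mixing).** *For every $n$ and every dataset, $\hat a$ takes values in $[0,1]$. The rule $\hat a$ weakly dominates $\hat\rho$. If $m=1$ and $k=k_h$ for a policy $h$ fitted on the pilot, then*

$$\bar R(\hat a)=\bar R(\hat\rho)$$

*under every exchangeable law.*

Appendix B.7 contains the proof. The theorem assumes nothing about $P$, the score or the fallback.

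**Remark 4.2 (Fixed weights).** The theorem also holds for a fixed weight $\rho_0\in(0,1)$, on setting $\hat\rho=\rho(S)=\rho_0$ and $\chi=\eta$. In particular, if mixing with weight $\rho_0$ meets the budgets, so does $\hat a$.

### 4.2 Near-optimality with one cutoff

Let $m=1$. Let $\mathcal C$ be a class of subsets of $\mathcal X$ that contains $\varnothing$ and $\mathcal X$ and has VC dimension $v$. The main example is the class of threshold sets $\{\hat\Delta\ge\tau\}$, for which $v=1$. Let $\mathcal H$ be the convex hull of the indicators of sets in $\mathcal C$, and put

$$J_{\mathcal H}=\sup\{J(h):h\in\mathcal H,\ R(h)\le\varepsilon\}.$$

The *pilot optimizer* maximizes empirical agreement on the pilot among those $h\in\mathcal H$ whose empirical risk equals $\varepsilon$. If there is no such policy, it is $h\equiv1$.

**Theorem 4.3 (Near-optimality).** *Assume $p_s<\varepsilon<p_0$, and run Algorithm 1 with $k=k_h$. There is a universal constant $C$ such that the following hold for every $n$.*

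(a) *For any policy $h$ fitted on the pilot,*

$$|\bar R(\hat a)-\varepsilon|\le\frac3{\gamma^2n},\qquad \bar J(\hat a)\ge\mathbb E J(h)-\frac C{\gamma^2}\Big(\mathbb E|R(h)-\varepsilon|+\frac1{\sqrt n}\Big).$$

(b) *For the pilot optimizer,*

$$\bar J(\hat a)\ge\max\Big\{\bar J(\hat\rho),\ J_{\mathcal H}-\frac C{\gamma^2}\sqrt{\frac vn}\Big\}.$$

*Moreover, for the pilot optimizer and fixed $P$ and $\mathcal C$ with $J_{\mathcal H}>J(\rho)$, the realized policy satisfies $R(\hat a)=\varepsilon+O_P(n^{-1/2})$ and $J(\hat a)\ge J_{\mathcal H}-O_P(n^{-1/2})$.*

The rate in (b) cannot be improved by giving up dominance.

**Proposition 4.4 (Lower bound).** *For $1\le v\le n$ there is a problem with a class $\mathcal C$ of VC dimension $v$ in which every rule $a$ satisfies*

$$J_{\mathcal H}-\bar J(a)+2\{\bar R(a)-\varepsilon\}\ge\tfrac1{64}\sqrt{v/n}$$

*for some $P$ with $\gamma=1/4$. For $v=1$, the class is a threshold class.*

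The proofs are in Appendices B.8 and B.9.

**Remark 4.5 (Computation).** For thresholds, the pilot optimizer solves a linear program over a simplex with one further constraint, so it can be taken to mix two thresholds. The observations then fall into at most 18 types, according to $(h,D,I^0,I^s)$. Each term in line 5 depends on $I$ only through these types, so the average can be computed from the type counts.

### 4.3 The best limiting agreement

For general $m$ and $\gamma>0$, the relevant oracle is the best policy that is no riskier than mixing:

$$J^\dagger=\sup\{J(h):\ h:\mathcal X\to[0,1],\ R_j(h)\le R_j(\rho)\text{ for all }j\}.$$

Define $J^\infty=J^\dagger$ if $P$ is nondegenerate, and $J^\infty=J(\rho)$ if $P$ is degenerate.

**Theorem 4.6 (Limit of dominating rules).** *Suppose Assumption 3.2 holds.*

(a) *If $a_n$ weakly dominates calibrated mixing for each $n$, then $\limsup_n\bar J(a_n)\le J^\infty$ at every $P$ with $\gamma>0$.*

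(b) *There is one method of choosing the kernel in Algorithm 1 for which $\bar J(\hat a)\to J^\infty$ at every $P$ with $\gamma>0$.*

(c) *If $m=1$, then $J^\infty=J^\dagger$ at every $P$ with $\gamma>0$.*

Appendix B.10 contains the proof. For one cutoff, $R(\rho)=\varepsilon$, so $J^\dagger$ is the optimal agreement over all ways of combining the two policies within the budget. Dominance is therefore compatible with universal consistency for one cutoff. The second example below shows that it is not for two.

## 5 Illustrations

**A reversed score.** Take two equally likely contexts, at which the baseline violates with probabilities $0.9$ and $0.1$. Let the fallback never violate, let $D\equiv1$, and let $\varepsilon=1/4$. Mixing has $\rho=1/2$ and agreement $1/2$. The optimal policy switches with probability $5/9$ at the first context only, and has agreement $13/18$.

Suppose the score ranks the two contexts in the wrong order. A feasible deterministic threshold must then switch at both, and has agreement $0$. The three-point rule $\frac12+\frac12k_h$, with $h$ the indicator of either context, has risk exactly $1/4$ and agreement $0.52$. Algorithm 1, with $\mathcal C$ the class of all subsets, has agreement tending to $13/18$.

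**A second cutoff.** Now let each violation be severe with probability $1/2$, independently of the context. Add a cutoff for severe violations, with budget $1/8$. The vector $W$ ranges over $(0,0),(1,0),(1,1)$, so Assumption 3.2 holds.

Under this distribution the new constraint is redundant, so $\rho=1/2$ and $J^\dagger=13/18$ as before. However, $\mathbb E[W_2\mid X]=\frac12\mathbb E[W_1\mid X]$. By Theorem 3.5, any rule that weakly dominates mixing for the two cutoffs has exactly the agreement of mixing here, for every $n$.

## 6 Discussion

For a single chance constraint, a post-processor can keep exactly the risk of random mixing, never lose agreement, and approach the optimum at the minimax rate. Each further constraint raises the required sample size by two. With two or more constraints, dominance forces a rule to forgo all gains at some distributions.

Our policies are randomized, and the dominance guarantee averages over the calibration sample. The constants are conservative: for $m=1$, Algorithm 1 typically coincides with mixing until $n$ exceeds about $81/\gamma^2$. We have not evaluated it on data. Smaller offsets, and the optimal dependence on $\gamma$, remain open.

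## A Auxiliary Results

We use two standard facts about $N$ i.i.d. observations.

- A U-statistic of order $d$ with kernel in $[-1,1]$ has variance at most $d/N$ (Hoeffding, 1948).
- Over a class of sets of VC dimension $v$, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23).

### A.1 Gain polynomials

Fix two rules $a,a'$ and a finite set $F\subseteq\mathcal X$. Let $F_1=\{x\in F:D(x)=1\}$. For $p\in\mathbb R^{F\times\mathcal Y}$, $x\in F_1$ and $0\le j\le m$, define

$$u_{j,x}(p)=\sum_yp(x,y)V_j(x,y),\qquad \beta_x(p)=\sum_{z_1,\dots,z_n}(a-a')(x;z_1,\dots,z_n)\prod_{i=1}^np(z_i),$$

$$G_j(p)=\sum_{x\in F_1}\beta_x(p)\,u_{j,x}(p). \tag{2}$$

Write $u_j=(u_{j,x})_{x\in F_1}$. Each $G_j$ is a homogeneous polynomial of degree $n+1$. When $p$ is a probability distribution, $G_0=\bar J(a)-\bar J(a')$ and $G_j=\bar R_j(a')-\bar R_j(a)$ for $j\ge1$.

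Under Assumption 3.2, the vectors $V(x,y)$, $y\in\mathcal Y$, span $\mathbb R^{m+1}$ for each $x\in F_1$. Hence the linear forms $u_{j,x}$ are linearly independent. We complete them to a linear coordinate system $(u_0,\dots,u_m,u_*)$ for $p$.

**Lemma A.1 (Second-order vanishing).**

(a) *Suppose Assumption 3.2 holds and $a$ weakly dominates $a'$. Then each $G_j$ and its gradient vanish at every real $p$ for which $u_0,\dots,u_m$ are linearly dependent. At least one such $p$ has all entries positive.*

(b) *If all $G_j$ vanish identically for every finite $F$, then $a$ and $a'$ have equal agreement and equal risks under every exchangeable law.*

### A.2 Stability of the step size

**Lemma A.2.** *Suppose $t<1/2$ and $\chi([n]\setminus I)>0$ for some tuple $I$. Then $\gamma([n])>0$, and for every tuple $I$,*

$$|\chi([n]\setminus I)-\chi([n])|\le t\,\eta([n]).$$

## B Proofs

### B.1 Proof of the kernel identities

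(a) The kernel is a product of two independent factors in $[-1,1]$, and the second has mean $\Gamma_h$. Multiplying the first by $W(Z)$ gives

$$W(Z)W(Z_1)\{h(X)-h(X_1)\},$$

which is antisymmetric in $(Z,Z_1)$ and so has mean zero. Multiplying it by $V_0=-D(X)$ gives $D(X)W(Z_1)\{h(X_1)-h(X)\}$, which has mean $\Gamma_h$.

(b) Expand $\det(M)f(x)^\top\operatorname{adj}(M)g$ into $(m+1)((m+1)!)^2$ terms, and let $b_m$ be the reciprocal of this number. Each term is $\pm f_l(x)g_j$ times a product of $q$ entries of $M$. Replace the $i$th of these factors by the corresponding entry of $V(z_i)f(x_i)^\top$, and let $k_{f,g}$ be the average of the resulting terms.

Then $|k_{f,g}|\le1$, and independence gives the formula for $\bar k_{f,g}$. The second formula follows from $M\operatorname{adj}(M)=\det(M)\,\mathrm{Id}$. ∎

### B.2 Proof of the second-order vanishing lemma

(a) If $F_1$ is empty there is nothing to prove. Otherwise, consider the polynomial map that sends $(\lambda,u_1,\dots,u_m,u_*)$, with $\lambda\in\mathbb R^m$, to the point $p$ whose remaining coordinates are $u_0=-\sum_{j\ge1}\lambda_ju_j$. By (2),

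$$G_0+\sum_{j\ge1}\lambda_jG_j=0\quad\text{at this point.} \tag{3}$$

Let $O$ be the open set of parameters for which all entries of $\lambda$ and $p$ are positive. An interior point of the convex hull of a finite set is a convex combination with all weights positive. So Assumption 3.2 gives, at each $x\in F_1$, a conditional label distribution of full support with $\lambda^\top\mathbb E[W\mid X=x]=1$. Hence $O$ is nonempty.

By weak dominance and homogeneity, each $G_j$ is nonnegative on the positive orthant. By (3), each $G_j$ therefore vanishes on the image of $O$. These points are local minima, so the gradients vanish there too.

The compositions of $G_j$ and $\nabla G_j$ with our map are polynomials that vanish on $O$, so they vanish identically. This proves the claim whenever $u_0\in\operatorname{span}(u_1,\dots,u_m)$.

Any other dependent family satisfies $\sum_{j\ge1}\lambda_ju_j=0$ with some $\lambda_l\ne0$. Replacing $u_l$ by $u_l+su_0$, with $s\neq 0$, puts $u_0$ in the span. Letting $s\to0$ gives the claim by continuity.

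(b) Each coefficient of $G_j$, as a polynomial in $p$, is a positive multiple of a value of the symmetrization of

$$(a-a')(x_{n+1};z_1,\dots,z_n)\,V_j(z_{n+1}). \tag{4}$$

Every value arises in this way for some $F$. So the symmetrization is zero everywhere, and (4) has mean zero under every exchangeable law. ∎

### B.3 Proof of the admissibility threshold

(a) Let $a$ weakly dominate $a'$. By Lemma A.1(a), $G_j$ and its gradient vanish on $\{u_l=0\}$ for each $l=0,\dots,m$. Thus, in the coordinates $(u_0,\dots,u_m,u_*)$, every monomial of $G_j$ has degree at least two in each of the $m+1$ blocks $u_l$. Its total degree is then at least $2m+2>n+1$. Hence $G_j\equiv0$, and Lemma A.1(b) shows that no inequality is strict.

(b) Choose distinct contexts $x_0,\dots,x_m$ with $D(x_l)=1$. Since each family $V(x_l,\cdot)$ spans $\mathbb R^{m+1}$, we can successively choose labels $y_l$ so that the vectors $V(x_l,y_l)$ are linearly independent. Let $f_l=\mathbf 1_{\{x_l\}}$ and $g=e_0=(1,0,\dots,0)$.

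Add $\alpha k_{f,g}(x;Z_1,\dots,Z_q)$ to the given rule. The result lies in $[0,1]$, has the same risks, and has agreement larger by $\alpha b_m\det(M)^2$. This is positive when $P$ is uniform on the points $(x_l,y_l)$.

(c) Apply weak dominance to a uniformly random ordering of a fixed multiset of $n+1$ points. This shows that the symmetrization of (4) is nonnegative, so $G_j$ has nonnegative coefficients in $p$. Since i.i.d. laws are exchangeable, Lemma A.1(a) applies, and $G_j$ vanishes at a point with positive entries. Hence $G_j\equiv0$, and Lemma A.1(b) finishes the proof. ∎

### B.4 Proof that threshold rules do not dominate

Suppose such a rule $a$ weakly dominates a mixing rule $a'$. For $p$ with positive entries, $\beta_x(p)$ is a nondecreasing function of $\hat\Delta(x)$. Assume $F_1$ is nonempty. For $x\in F_1$, let $p_x=\sum_yp(x,y)$ and $\mu_x=u_{1,x}/p_x$, and let $\bar\mu$ be the $p_x$-weighted mean of the $\mu_x$. By (2), with all sums over $F_1$,

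$$G_1+\bar\mu G_0=\frac{1}{2\sum_xp_x}\sum_{x,x'}p_xp_{x'}(\beta_x-\beta_{x'})(\mu_x-\mu_{x'}).$$

Consider the positive $p$ for which every $\mu_x>0$, and $\mu_x<\mu_{x'}$ whenever $\hat\Delta(x)>\hat\Delta(x')$. This set is open. It is nonempty because, under Assumption 3.2, each $\mu_x$ can take any value in $(0,1)$.

On this set the right side is nonpositive, while $G_0,G_1\ge0$ and $\bar\mu>0$. So both polynomials vanish on an open set, and hence identically. Apply Lemma A.1(b). ∎

### B.5 Proof that nothing is gained at degenerate distributions

Let $\lambda\ne0$ satisfy $\lambda^\top\mathbb E[V\mid X]=0$ almost surely. Draw $X_1',\dots,X_N'$ i.i.d. from $P_X$, and set

$$P_N=\frac1N\sum_{i=1}^N\delta_{X_i'}\otimes P_{Y\mid X=X_i'} .$$

Almost surely, $P_N$ is finitely supported and satisfies $\sum_j\lambda_ju_j=0$. By Lemma A.1(a), the integral of (4) under $P_N^{n+1}$ is zero.

This integral is an average of $N^{n+1}$ terms bounded by one. Each term with distinct indices has expectation equal to the integral of (4) under $P^{n+1}$. The fraction of other terms tends to zero as $N\to\infty$. So the integral under $P^{n+1}$ is zero. ∎

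### B.6 Proof of the step-size lemma

Since $t^2=9q^2/n$ and $q\ge3$,

$$\frac{q^2}{nt}=\frac t9,\qquad \frac q{nt}\le\frac t{27}.$$

Also $n>36q^2$, so all the averages are defined.

Let $S=[n]\setminus I$. Removing $q$ observations changes each of $\xi_j,\kappa_j,\gamma$ by at most $q/n$. At most a fraction $q^2/|T|\le2q^2/n$ of the tuples meet $I$. Hence $\sup_x|k_S-k_{[n]}|\le4q^2/n$, and $A^\pm$ change by at most this amount.

By hypothesis, $\gamma>t$ on some reduced sample. So $\gamma>t-2q/n\ge t/2$ on the full sample and on every reduced sample.

It follows that, in passing from $[n]$ to $S$, the logarithms of $\xi_j$, $\kappa_j$ and $\xi_j+\kappa_j$ change by at most $2q/(nt)$. The logarithms of $\rho$ and of $1-\rho=\min_j\kappa_j/(\xi_j+\kappa_j)$ then change by at most $4q/(nt)$. Those of $A^\pm+t$ change by at most $4q^2/(nt)$. Therefore

$$\Big|\log\frac{\eta(S)}{\eta([n])}\Big|\le\frac{4q+4q^2}{nt}\le\frac{16t}{27}<0.3 .$$

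Since $e^s-1\le1.2s$ on $[0,0.3]$, we obtain $|\eta(S)-\eta([n])|\le\frac{20}{27}t\,\eta([n])$. Finally, $\omega\in[0,1]$ changes by at most $q/(nt)\le t/27$. Adding the two contributions proves the lemma. ∎

### B.7 Proof of the dominance theorem

*Range.* If $t\ge1/2$, or if all step sizes vanish, then $\hat a=\hat\rho$. Otherwise Lemma A.2 and $|k|\le1$ give

$$\big|\hat a(x)-\hat\rho-\chi([n])\,k_{[n]}(x)\big|\le t\,\eta([n]). \tag{5}$$

Evaluate all quantities at $[n]$. Since $0\le\chi\le\eta$, the definition of $\eta$ gives

$$-\hat\rho\le-\eta\,(A^-+t)\le\hat a(x)-\hat\rho\le\eta\,(A^++t)\le1-\hat\rho .$$

*Dominance.* Assume $t<1/2$. Given the pilot, the kernel is fixed and $(Z,Z_I)$ is independent of $\chi([n]\setminus I)$. By symmetry, all tuples contribute equally. Hence, for $S=[n]\setminus I$ with any fixed $I$,

$$\mathbb E[(\hat a(X)-\hat\rho)V]=\mathbb E\Big[\chi(S)\ \mathbb E[\bar k(X)V\mid\text{pilot}]\Big]\ge0. \tag{6}$$

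*Equality of risks.* Let $k=k_h$ and $I=(i_1,i_2,i_3)$. Swapping $Z$ with $Z_{i_1}$ leaves $h$ and $\chi([n]\setminus I)$ unchanged, and reverses the sign of $k_h(X;Z_I)W(Z)$. Under exchangeability, each term therefore contributes zero to the risk. ∎

### B.8 Proof of the near-optimality theorem

Let $B=\xi+\kappa=\mathbb EW\ge2\gamma$. Then $\rho=\xi/B$ and $R(\rho)=\varepsilon$. The universal constant $C$ may change from line to line.

*Step 1: the mixing weight.* Let $\hat\xi,\hat\kappa,\hat B$ be the full-sample estimates, and put $\delta_0=\max\{|\hat\xi-\xi|,|\hat\kappa-\kappa|\}$. Then $\mathbb E\delta_0^2\le1/(2n)$. The variable $\Lambda=(\hat\xi\kappa-\xi\hat\kappa)/B^2$ has mean zero and satisfies $|\Lambda|\le\delta_0/B$.

If $\delta_0\le\gamma/2$, then $\hat B\ge B/2$ and $\hat\rho-\rho=\Lambda B/\hat B$, so $|\hat\rho-\rho-\Lambda|\le\delta_0^2/\gamma^2$. Otherwise,

$$|\hat\rho-\rho-\Lambda|\le1+\frac{\delta_0}{2\gamma}\le\frac{5\delta_0^2}{\gamma^2}.$$

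Thus $|\mathbb E\hat\rho-\rho|\le3/(\gamma^2n)$. The same bound holds for $|\bar R(\hat\rho)-\varepsilon|$ and $|\bar J(\hat\rho)-J(\rho)|$. With Theorem 4.1, this proves the risk bound.

The agreement bounds are trivial for large $C$ when $t\ge1/2$, so assume $t<1/2$ from now on.

*Step 2: the gain.* Treating $h$ as fixed, put $U=\mathbb E[Wh]$ and $e=|R(h)-\varepsilon|=|U-\xi|$. The definitions give

$$\bar k_h(x)=\Gamma_h\{Bh(x)-U\},\qquad \big|\Gamma_h/B-\{J(h)-J(\rho)\}\big|\le e/B. \tag{7}$$

Let $S$ be $[n]$, or $[n]\setminus I$ for a fixed $I$, and define

$$\delta=\max\Big\{|\xi(S)-\xi|,\ |\kappa(S)-\kappa|,\ \sup_x|k_S(x)-\bar k_h(x)|\Big\},\qquad r=e+\delta+t .$$

The difference $k_S(x)-\bar k_h(x)$ is affine in $h(x)\in[0,1]$. Given the pilot, its values at $0$ and $1$ are centered U-statistics. Hence $\mathbb E\delta\le C/\sqrt n$.

We claim that, for every dataset,

$$\Gamma_h^2\,\chi(S)\ge\Gamma_h/B-5r/\gamma^2. \tag{8}$$

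Since $|\Gamma_h|\le1$, the right side is negative if $\Gamma_h\le0$ or $r>\gamma/2$. So assume $\Gamma_h>0$ and $r\le\gamma/2$, and use primes for estimates on $S$. Then $\gamma(S)\ge\gamma-\delta\ge\max\{2t,\gamma/2\}$, so $\omega(S)=1$ and $B'\ge\gamma$.

By (7), $-\Gamma_h(\xi+e)\le\bar k_h\le\Gamma_h(\kappa+e)$. Therefore

$$A^-(S)+t\le\Gamma_h\xi'+2r,\qquad A^+(S)+t\le\Gamma_h\kappa'+2r .$$

As $\rho(S)=\xi'/B'$ and $1-\rho(S)=\kappa'/B'$, we get $1/\chi(S)\le B'(\Gamma_h+4r/\gamma)$. It follows that

$$\Gamma_h^2\,\chi(S)\ge\frac{\Gamma_h-4r/\gamma}{B'} .$$

Since $|1/B'-1/B|\le\delta/\gamma^2$, this proves (8).

By (6), $\bar J(\hat a)=\bar J(\hat\rho)+\mathbb E[\Gamma_h^2\chi([n]\setminus I)]$. Combining (7), (8) and Step 1 proves (a).

*Step 3: the pilot optimizer.* Let $\hat J,\hat R$ be the pilot estimates, and let $\delta_1=\sup_{\mathcal H}\max\{|\hat J-J|,|\hat R-R|\}$. By linearity it suffices to take the supremum over indicators of sets in $\mathcal C$. Intersecting these sets with the fixed events $\{D=1\}$ and $\{W=\pm1\}$ does not increase VC dimension. Hence $\mathbb E\delta_1\le C\sqrt{v/n}$.

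Suppose $\delta_1\le\gamma/2$, and take any $h^*\in\mathcal H$ with $R(h^*)\le\varepsilon$. Set $\alpha=2\delta_1/\gamma$. Since $\hat R(1)\le\varepsilon-\gamma/2$, the policy $(1-\alpha)h^*+\alpha$ has $\hat R\le\varepsilon$.

Since $\hat R(0)>\varepsilon$, multiplying this policy by a suitable number in $[0,1]$ makes $\hat R=\varepsilon$. The result lies in $\mathcal H$ and has $\hat J\ge\hat J(h^*)-\alpha$. So the pilot optimizer satisfies

$$e\le\delta_1,\qquad J(h)\ge J_{\mathcal H}-3\delta_1/\gamma. \tag{9}$$

Together with (7) and (8), this gives

$$\Gamma_h^2\,\chi(S)\ge J_{\mathcal H}-J(\rho)-C(\delta_1+\delta+t)/\gamma^2. \tag{10}$$

If $\delta_1>\gamma/2$, then (10) still holds, because its right side is negative for large $C$. Taking expectations and using Theorem 4.1 proves (b).

*Step 4: the realized policy.* Suppose $J_{\mathcal H}>J(\rho)$. By (7) and (9), $\Gamma_h$ is bounded away from zero with probability tending to one. Since $\Gamma_h^2=\mathbb E[-D\bar k_h]\le\sup_x(-\bar k_h)_+$, so is $A^-([n])$. Hence $\eta([n])=O_P(1)$.

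With probability tending to one the step sizes are positive, so (5) gives

$$\sup_x|\hat a(x)-\hat\rho-\chi([n])\bar k_h(x)|=O_P(n^{-1/2}).$$

By Proposition 3.1(a), up to errors of this order, $R(\hat a)=R(\hat\rho)$ and $J(\hat a)=J(\hat\rho)+\Gamma_h^2\chi([n])$. Now use $\hat\rho-\rho=O_P(n^{-1/2})$ and (10) with $S=[n]$. ∎

### B.9 Proof of the lower bound

We use Assouad's method. Let $\mathcal X=[v]\times\{-,+\}$, and let $\mathcal C$ consist of the sets that contain $(i,+)$ whenever they contain $(i,-)$. Its VC dimension is $v$. Let $\mathcal Y=\{0,1\}$, $D\equiv1$, $I^0=y$, $I^s=0$ and $\varepsilon=1/4$.

Put $\theta=\frac1{16}\sqrt{v/n}$. For $\sigma\in\{-1,1\}^v$, let $X$ be uniform and

$$\mathbb P_\sigma(Y=1\mid X=(i,\pm))=\tfrac12\pm\sigma_i\theta .$$

Then $\gamma=1/4$. With $d_i(\sigma)=\mathbb E_\sigma[a(i,+)-a(i,-)]$, formula (1) gives

$$\bar J(a)-2\{\bar R(a)-\varepsilon\}=\frac12+\frac\theta v\sum_i\sigma_id_i(\sigma).$$

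Define a policy as follows. If $\sigma_i=1$, it equals $1/(1+2\theta)$ at $(i,+)$ and $0$ at $(i,-)$. If $\sigma_i=-1$, it equals $1/2$ at both. This policy lies in $\mathcal H$ and has risk $1/4$. Therefore

$$J_{\mathcal H}\ge\frac12+\frac{\#\{i:\sigma_i=1\}}v\cdot\frac\theta{1+2\theta}.$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of their samples is

$$\frac nv\,2\theta\log\frac{1+2\theta}{1-2\theta}\le\frac{10n\theta^2}{v}.$$

By Pinsker's inequality, the total variation distance is below $0.14$. So the two values of $d_i$ differ by at most $0.28$.

Averaged over uniform $\sigma$, the quantity in the proposition is thus at least $\frac\theta2(\frac89-0.28)\ge\theta/4$. ∎

### B.10 Proof of the limit theorem

Throughout, $\gamma>0$, so $\mathbb E\hat\rho\to\rho$.

(a) For degenerate $P$, apply Theorem 3.5. Otherwise, the averaged policy $h_n(x)=\mathbb E\,a_n(x;Z_1,\dots,Z_n)$ satisfies $R_j(h_n)\le R_j(\rho)+o(1)$. Since $R_j(1)<R_j(\rho)$ for all $j$, mixing $h_n$ with the constant policy $1$ at a vanishing weight makes it feasible for $J^\dagger$. Hence $\bar J(a_n)=J(h_n)\le J^\dagger+o(1)$.

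(b) *Choice of kernel.* Fix a countable algebra that generates the Borel sets of $\mathcal X$. Enumerate as $k^1,k^2,\dots$ the kernels $k_{f,g}$ for which $g$ is rational and the coordinates of $f$ are rational-valued simple functions over this algebra. For such a kernel and $\zeta>0$, define

$$\Psi(k,\zeta)=\mathbb E[\bar k(X)V_0]\ \min\Big\{\frac{1-\rho}{\sup_x(\bar k)_++\zeta},\ \frac\rho{\sup_x(-\bar k)_++\zeta}\Big\}.$$

Estimate $\mathbb E[\bar kV_0]$ and $\bar k$ by U-statistics on the pilot. Estimate $\rho$ by its pilot version, or by $1/2$ if that is undefined. Let $\hat k$ maximize the resulting estimate of $\Psi(k^l,\zeta_n)$ over $l\le\log n$, where $\zeta_n=n^{-1/8}$.

*Gain of the chosen kernel.* Fix $S=[n]\setminus I$. Each kernel is linear in $m+1$ bounded features of $x$. So, by Chebyshev's inequality and a union bound, the following hold with probability tending to one:

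- all the pilot estimates are uniformly within $n^{-1/3}$ of their targets;
- the same is true of $\rho(S)$ and of $k^l_S$ for all $l\le\log n$;
- $\omega(S)=1$.

The function $\Psi$ is $\zeta_n^{-2}$-Lipschitz in each estimated quantity. So on this event its estimates have error $O(n^{-1/12})$.

For large $n$ we also have $n^{-1/3}+t\le\zeta_n$. The agreement coordinate of the integrand in (6) is then at least $\Psi(\hat k,\zeta_n)-n^{-1/3}/\zeta_n$ on this event, and it is always nonnegative. Since $\Psi$ is nonincreasing in $\zeta$,

$$\liminf_n\bar J(\hat a)\ge J(\rho)+\sup_{l,\,\zeta>0}\Psi(k^l,\zeta). \tag{11}$$

Together with (a), this settles the degenerate case.

*Reaching the oracle.* Let $P$ be nondegenerate. If $J^\dagger=J(\rho)$ we are done. Otherwise, take any $h$ feasible for $J^\dagger$ with $J(h)>J(\rho)$. Put $f_0=h-\rho$ and $g=\mathbb E[f_0V]$. Then $g\in[0,1]^{m+1}$ and $g_0=J(h)-J(\rho)>0$.

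The linear map $\phi\mapsto\mathbb E[\phi(X)V]$ on bounded functions is onto $\mathbb R^{m+1}$, because a nonzero vector orthogonal to its range would make $P$ degenerate. So there are $f_1,\dots,f_m$ with values in $[-1,1]$ such that $M=\mathbb E[Vf^\top]$ is invertible. By construction, $M^{-1}g=e_0$.

Fix $\alpha>0$. Approximate $f$ in $L^1(P_X)$, and $g$, by a pair $(f',g')$ from the enumeration, keeping $f_0'$ in $[-\rho,1-\rho]$. For a close enough approximation, $M'=\mathbb E[Vf'^\top]$ is invertible and

$$g_0'\ge g_0-\alpha,\qquad \|M'^{-1}g'-e_0\|_1\le\alpha .$$

Let $k=k_{f',g'}$ and $s=b_m\det(M')^2>0$. Proposition 3.1(b) gives

$$\mathbb E[\bar kV_0]=sg_0',\qquad \bar k(x)/s=f'(x)^\top M'^{-1}g'\in[-\rho-\alpha,\ 1-\rho+\alpha].$$

Therefore

$$\sup_{\zeta>0}\Psi(k,\zeta)\ge(g_0-\alpha)\min\Big\{\frac{1-\rho}{1-\rho+\alpha},\ \frac\rho{\rho+\alpha}\Big\}.$$

Let $\alpha\downarrow0$ and take the supremum over $h$. Then (11) gives $\liminf_n\bar J(\hat a)\ge J^\dagger$, and (a) gives convergence.

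(c) Let $m=1$ and let $P$ be degenerate. Since $\mathbb EW>0$ and $\mathbb ED>0$, the linear dependence must take the form $\mathbb E[W\mid X]=\mu D(X)$ with $\mu>0$. Then $p_0-R(h)=\mu\{1-J(h)\}$ for every policy $h$. So $R(h)\le R(\rho)$ implies $J(h)\le J(\rho)$, and $J^\dagger=J(\rho)=J^\infty$. ∎
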